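# The complexity of globally minimizing linear multiplicative problems: an equivalence with circuit satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the time needed to solve linear multiplicative problems (LMP), with rational exponents of either sign, over an explicitly given polytope. The tolerance $\epsilon$ refers to the logarithm of the objective, and factors quasi-polynomial in the input length are ignored. Let $\sigma\in[0,1]$ be the infimum of the numbers $c$ such that satisfiability of $n$-input Boolean circuits is decidable in time $2^{cn}$. First, for every fixed exponent vector, the optimal exponent of $1/\epsilon$ is exactly $\sigma r/2$, where $r+1$ is the number of positive exponents after homogenization. Next, let the number $p_+$ of positive exponents grow. Suppose these exponents are at most 1, their factors vary by a ratio of at most $\kappa$, and $\epsilon=Dp_+$, with $\kappa$ and $D$ fixed. Then the optimal exponential rate per factor lies between $\sigma(R-1)$ and $\sigma R$, where $R$ is an Itakura–Saito rate–distortion function. Finally, this rate is positive exactly when $\sigma>0$ and $D$ is below the worst-case error of the root secant relaxation, and every such $D$ is NP-hard to attain. No unproved hypothesis is used.

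**Keywords:** global optimization; linear multiplicative problem; linear relaxation; computational complexity; rate–distortion function

**Mathematics Subject Classification:** 90C26, 90C60, 68Q17

## 1. Introduction

This paper concerns the problem

$$(\text{LMP}):\quad f^*=\min_{y\in\mathcal Y} f(y),\qquad f(y)=\prod_{i=1}^p\ell_i(y)^{\alpha_i}.$$

Here $\mathcal Y$ is a nonempty polytope given by linear inequalities, each $\ell_i$ is affine and positive on $\mathcal Y$, each $\alpha_i$ is nonzero, and all data are rational. We write $p_+$ for the number of positive exponents and $\kappa_i=\max_{\mathcal Y}\ell_i/\min_{\mathcal Y}\ell_i$. A feasible point is *$\epsilon$-optimal* if $\ln f(y)\le\ln f^*+\epsilon$.

LMP arises in finance, chip design and network optimization; see Huang and Gao [1]. Their outer space branch-and-bound algorithm replaces logarithms by secants and needs at most $(Cp/\epsilon)^p$ iterations, where $C$ depends on the exponents and ranges. Zhang [2] branches only on the factors with positive exponents and obtains a bound of order $\epsilon^{-p_+}$. Other approaches include parametric outer approximation [3] and approximation schemes for fixed $p$ [4, 5]. For quadratic programs, Vavasis [6] used second-order error estimates to obtain square-root dependence on $1/\epsilon$ in each nonconvex direction.

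This leaves the question of how far the bounds can be improved by any method. LMP is NP-hard for $p=2$ [7], and inapproximability results for nonlinear programs go back to [8], but these results do not identify an exponent. Exponents are usually derived from the exponential time hypothesis (ETH) or its strong form [9]. Recent work abandons ETH [10], and we assume neither. Instead we give reductions in both directions between LMP and satisfiability of general circuits, whose optimal exponent we call $\sigma$. The value $\sigma=1$ means that exhaustive search is essentially optimal for circuits. A value $\sigma<1$ would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [11].

Up to factors quasi-polynomial in the input length, our results are as follows.

(1) Put $\alpha_0=-\sum_{i=1}^p\alpha_i$, and let $r+1$ be the number of positive entries of $(\alpha_0,\dots,\alpha_p)$. For fixed $\alpha$, the optimal exponent of $1/\epsilon$ is exactly $\sigma r/2$ (Theorem 3).

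(2) Fix $\kappa$ and $D$. Suppose that $\alpha_i\le1$ and $\kappa_i\le\kappa$ whenever $\alpha_i>0$, and that $\epsilon=Dp_+$. The infimum of the $c$ for which time $e^{cp_+}$ suffices lies between $\sigma G(D)$ and $\sigma R(D)$, where $G$ and $R$ are defined in Section 2 and $R-1\le G\le R$ (Theorem 4). Negative exponents do not affect these bounds.

(3) In the setting of (2), $G(D)>0$ exactly when $D$ is smaller than the worst-case error per factor of the root secant relaxation. Every such tolerance is NP-hard to attain (Theorem 5).

The upper bounds combine standard covering arguments with the reformulations in [2, 3]. The main contribution is the lower bounds, which use several ideas from other areas. Our circuit relaxation is of Sherali–Adams type [12], and its low-degree fingerprints come from refereed games and no-signaling proofs [13, 14]. The encoding for (2) combines Blokh–Zyablov multilevel concatenation, in the list-decoding form of [15], with the redistribution of symbols in [16]. Related codes were decoded by convex hierarchies in [17]. We also use conditioning to remove correlations [18, 19] and a local-to-global argument in the style of [20].

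Section 2 gives the convex subproblems and the upper bounds. Section 3 constructs the linear relaxation of a circuit. Section 4 proves the lower bounds, Section 5 gives examples, and Section 6 concludes.

## 2. Convex subproblems and upper bounds

Algorithms are deterministic and return rational points of length polynomial in the input length $|I|$, which includes the tolerance. We write $O^*(T)$ for $T\cdot2^{(\log|I|)^{O(1)}}$.

**Definition 1.** *The following infima are over $c\ge0$.*

- *$\sigma$ is the infimum of the $c$ such that satisfiability of Boolean circuits with $n$ inputs is decidable in time $O^*(2^{cn})$.*
- *For fixed $\alpha$, $c_1(\alpha)$ is the infimum of the $c$ such that LMP can be solved to any tolerance $\epsilon\in(0,1)$ in time $O^*(\epsilon^{-c})$.*
- *For fixed rationals $\kappa>1$ and $D>0$, consider instances with $p_+\ge1$ in which $\alpha_i\le1$ and $\kappa_i\le\kappa$ whenever $\alpha_i>0$. Then $c_2(\kappa,D)$ is the infimum of the $c$ such that they can be solved to tolerance $Dp_+$ in time $O^*(e^{cp_+})$.*

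Each subproblem below minimizes, over a rational polytope, a linear function minus a nonnegative combination of logarithms of positive affine functions. The ellipsoid method solves such a convex problem to tolerance $\eta$ in time polynomial in its length and $\log(1/\eta)$ [21].

**Lemma 1.** *Suppose that feasible points $y_1,\dots,y_M$ are each computable from their index in time polynomial in $|I|$, and that one of them is $(\epsilon-\eta)$-optimal. Let $M$ and $\eta>0$ have polynomial length. Then an $\epsilon$-optimal point can be found in time $M|I|^{O(1)}$, and also in time $O^*(M^c)$ for every $c>\sigma$.*

*Proof.* From $j$, compute a multiple $v_j$ of $\eta/4$ within $\eta/2$ of $\ln f(y_j)$. It suffices to minimize $v_j$, and enumeration gives the first bound. The condition $v_j\le v$ is expressed by a polynomial-size circuit with $\lceil\log_2M\rceil$ inputs. Binary search on $v$, followed by fixing the bits of $j$, takes polynomially many satisfiability tests. □

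### 2.1. Fixed exponents

Put $\ell_0\equiv1$, $J=\{i\ge0:\alpha_i>0\}$, $a=\sum_{i\in J}\alpha_i$ and $a_i=\alpha_i/a$ for $i\in J$. Thus $|J|=r+1$.

**Theorem 1.** *For fixed $\alpha$, LMP is solvable in time $\epsilon^{-r/2}|I|^{O(1)}$, and $c_1(\alpha)\le\sigma r/2$.*

*Proof.* For a positive vector $w=(w_i)_{i\in J}$, let $L_w=\sum_{i\in J}a_i\ell_i/w_i$ and

$$g_w=\sum_{i\in J}\alpha_i\ln w_i+\sum_{i\notin J}\alpha_i\ln(\ell_i/L_w).$$

The map $y\mapsto(y,1)/L_w(y)$ sends $\mathcal Y$ onto a rational polytope on which every $\ell_i/L_w$ is linear. Minimizing $g_w$ is therefore a convex subproblem. With $x_i=\ln(\ell_i/w_i)$, Jensen's inequality and Hoeffding's lemma give

$$0\le g_w-\ln f=a\Big(\ln\sum_{i\in J}a_ie^{x_i}-\sum_{i\in J}a_ix_i\Big)\le\frac a8\big(\max_Jx_i-\min_Jx_i\big)^2.$$

Fix $i_0\in J$ and $w_{i_0}=1$. All ratios $\ell_i/\ell_{i_0}$ lie in $[2^{-B},2^B)$ for a computable $B=|I|^{O(1)}$. Put $H=\lceil\sqrt{a/\epsilon}\,\rceil$, and let every other $w_i$ range over the numbers $2^j(1+l/H)$ with $-B\le j<B$ and $0\le l<H$. At a minimizer of $f$, one of these $(2BH)^r$ choices has $x_i-x_{i_0}\in[0,1/H]$ for all $i\in J$. Its error there is at most $\epsilon/8$. Solve each subproblem to tolerance $\epsilon/4$ and apply Lemma 1. □

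### 2.2. A growing number of factors

The error at $t$ of the tangent to the logarithm at $z$ is the Itakura–Saito distortion

$$d(t,z)=t/z-1-\ln(t/z).$$

Let $\mathcal P$ be the set of distributions with rational probabilities on finitely many rational points of $[1,\kappa]$. Entropy $H$ and mutual information $I$ are measured in nats. Define

$$R_P(D)=\inf\{I(T;Z):T\sim P,\ Z>0,\ \mathbb E\,d(T,Z)\le D\},$$

$$R(D)=\sup_{P\in\mathcal P}R_P(D),\qquad G(D)=\sup_{P\in\mathcal P}\int_0^1R_P(D/u)\,du.$$

Clipping $Z$ to $[1,\kappa]$ increases neither information nor distortion. Each $R_P$ is convex, nonincreasing and at most $H(P)$. The largest gap between $\ln t$ and its secant on $[1,\kappa]$ is $\ln S(\kappa)$, where

$$S(\kappa)=\frac{(\kappa-1)\kappa^{1/(\kappa-1)}}{e\ln\kappa}$$

is Specht's ratio [22].

**Lemma 2.** *(i) For $0<u\le1$, $R_P(D/u)\ge R_P(D)+\ln u$. Hence $R-1\le G\le R$.*

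*(ii) $G(D)>0$ if $D<\ln S(\kappa)$, and $R(D)=0$ otherwise.*

*(iii) $R(D)$ is finite. As $D\to0$ with $\kappa$ fixed,*

$$\ln\frac{\ln\kappa}{\sqrt{4\pi eD}}-\frac12-o(1)\le G(D)\le R(D)\le\ln\frac{\ln\kappa}{\sqrt{4\pi eD}}+o(1).$$

*Proof.* (i) Put $U=\ln T$ and $\psi(x)=e^x-1-x$. The standard dual formula [23] is $R_P(D)=\sup_{\theta>0}[F_P(\theta)-\theta D]$, where

$$F_P(\theta)=\inf_\pi\ \mathbb E\Big[-\ln\int e^{-\theta\psi(U-v)}\,\pi(dv)\Big]$$

and $\pi$ ranges over probability measures. Let $Z_\theta=\int e^{-\theta\psi(x)}dx=\Gamma(\theta)e^\theta\theta^{-\theta}$. Then $e^{-\theta\psi}/Z_\theta$ is the density of the logarithm of a gamma variable with shape $\theta$ and mean 1.

For $u<1$, a gamma variable of shape $u\theta$ is, up to scale, the product of one of shape $\theta$ and an independent beta variable. So the density for $u\theta$ is a mixture of translates of the density for $\theta$. Consequently

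$$F_P(\theta)+\ln Z_\theta\le F_P(u\theta)+\ln Z_{u\theta}.$$

Moreover, $\theta Z_\theta=\int e^{-\theta\psi(x/\theta)}dx$ increases with $\theta$, since $\psi$ is convex and $\psi(0)=0$. Hence $F_P(u\theta)\ge F_P(\theta)+\ln u$. Subtract $\theta D$ and take the supremum. The second assertion follows by integration.

(ii) The best constant $Z$ is $\mathbb ET$, with distortion $g_P=\ln\mathbb ET-\mathbb E\ln T\le\ln S(\kappa)$. This proves the second claim. If $D<\ln S(\kappa)$, some $P\in\mathcal P$ on $\{1,\kappa\}$ has $g_P>D$. Independent pairs have distortion at least $g_P$, and $d$ is bounded on $[1,\kappa]^2$. Pinsker's inequality therefore gives $R_P(D')>0$ for all $D'<g_P$, so $G(D)>0$.

(iii) Put $L=\ln\kappa$. Take $\ln Z=U-X$, where $X$ is an independent centered normal variable of variance $\varsigma^2=2\ln(1+D)$. The distortion is $D$. Comparison with the density proportional to $\exp(-\operatorname{dist}(v,[0,L])/\sqrt\varsigma)$ bounds the differential entropy of $\ln Z$ by $\ln(L+2\sqrt\varsigma)+\sqrt\varsigma$. Subtracting $\frac12\ln(2\pi e\varsigma^2)$ gives finiteness and the upper bound.

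For the lower bound, choose $P_j\in\mathcal P$ under which $U$ converges weakly to the uniform law on $[0,L]$. Jensen's inequality gives $F_P(\theta)\ge-\ln\sup_v\mathbb Ee^{-\theta\psi(U-v)}$. The integrands are bounded and uniformly Lipschitz, so $\liminf_jF_{P_j}(\theta)\ge\ln(L/Z_\theta)$. Stirling's bound gives $Z_\theta\le\sqrt{2\pi/\theta}\,e^{1/(12\theta)}$. With $\theta=u/(2D)$,

$$\liminf_jR_{P_j}(D/u)\ge\ln\frac L{\sqrt{4\pi eD}}+\frac12\ln u-\frac D{6u}.$$

Apply Fatou's lemma on $[\sqrt D,1]$. □

**Theorem 2.** *The instances defining $c_2(\kappa,D)$ are solvable in time $e^{cp_+}|I|^{O(1)}$ for every $c>R(D)$, and $c_2(\kappa,D)\le\sigma R(D)$.*

*Proof.* Scale the factors with positive exponents into $[1,\kappa]$. For $z\in[1,\kappa]^{p_+}$, minimizing

$$g_z=\ln f+\sum_{\alpha_i>0}\alpha_i\,d(\ell_i,z_i)\ \ge\ \ln f$$

is a convex subproblem. Fix a rational $\eta\in(0,D/4)$. Choose a finite rational grid in $[1,\kappa]$ such that rounding to it changes $d$ by at most $\eta$.

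We use the type covering lemma [24, Lemma 9.1]. For large $b$, the grid words of length $b$ and any type $P$ can be covered, within average distortion $D-2\eta$, by $e^{b(R'+\eta)}$ words. Here $R'$ is the rate–distortion function at $D-2\eta$ with $Z$ restricted to the grid. Rounding $Z$ shows that $R'\le R(D-3\eta)$.

There are polynomially many types. So, for a fixed large $b$, at most $e^{b(R(D-3\eta)+2\eta)}$ words cover $[1,\kappa]^b$ within average distortion $D-\eta$. Concatenate these words, using the whole grid on the fewer than $b$ remaining coordinates. One resulting $z$ has $g_z-\ln f\le(D-\eta)p_+$ at a minimizer of $f$. Solve the subproblems to tolerance $\eta/2$ and apply Lemma 1. By Lemma 2(i), $R(D-3\eta)\to R(D)$ as $\eta\to0$. □

## 3. A linear relaxation of circuits and its property analysis

In the usual linear relaxation of a circuit, errors can double at every gate. We need a relaxation in which they only add up.

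Let $\mathcal C$ be a Boolean circuit of fan-in two with $n$ inputs and $s$ nodes, inputs included. Let $q=2^\beta$ be the least power of two with $q\ge36s^2$, and let $\mathbb F$ be the field of order $q$. Pack the input bits into $n'$ field elements, where $n/\beta\le n'\le2n$. Replace each old input by a gate that extracts the appropriate bit, and extend the Boolean gates arbitrarily to $\mathbb F$.

The resulting circuit has $N\le3s$ nodes. Denote their values by $X_0,\dots,X_{N-1}$, in topological order with the inputs first. Put $k=\lceil\log_2N\rceil$, so that $q\ge4Nk$.

A *query* is a linear functional on $\mathbb F^N$. Write $u_1,\dots,u_k$ for the bits of an index $u$. For $0\le j\le N$ and $\omega\in\mathbb F^k$, define

$$h_{j,\omega}(X)=\sum_{u<j}X_u\prod_{i=1}^k\big(\omega_iu_i+(1-\omega_i)(1-u_i)\big).$$

This is affine in each $\omega_i$, and it equals $X_u$ when $\omega$ is the bit vector of $u<j$.

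Let $\mathcal Q$ be a family of queries containing all $h_{j,\omega}$. An assignment of answers to a subset $Q\subseteq\mathcal Q$ is *admissible* if:

- it respects all linear relations among the queries in $Q$;
- it satisfies every gate equation whose nodes all occur in $Q$;
- it gives the output node the value 1, if that node occurs in $Q$.

The polytope $\mathcal Y(\mathcal Q,\tau)$ consists of the families $\mu=(\mu_Q)_{|Q|\le\tau}$ of probability distributions on admissible assignments with consistent marginals. It can be written down in time $(q|\mathcal Q|)^{O(\tau)}$. A satisfying input gives a point in which every $\mu_Q$ is a point mass. Conditioning on an assignment of positive probability to $Q_0$ gives a point of $\mathcal Y(\mathcal Q,\tau-|Q_0|)$.

Let $\iota(Q)$ be the probability that two independent samples from $\mu_Q$ differ.

**Lemma 3.** *If $\mathcal C$ is unsatisfiable and $\tau\ge k+5$, then for every $\mu\in\mathcal Y(\mathcal Q,\tau)$ there is an $\omega$ with $\iota(h_{n',\omega})\ge1/3$.*

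*Proof.* Suppose not. Then each $h_{n',\omega}$ has an answer $m(\omega)$ of probability greater than $2/3$. Any three of these answers occur together with positive probability, so they respect the linear relations among their queries. Thus $m$ is affine in each $\omega_i$. It vanishes at the bit vectors of indices $u\ge n'$. Hence $m(\omega)=h_{n',\omega}(X)$, where $X$ is the true evaluation of the circuit on some input. Call an answer *right* if it agrees with $X$.

We claim that, for $u<j$ and uniformly random $\omega$,

$$\mathbb E_\omega\Pr[X_u\text{ is wrong and }h_{j,\omega}\text{ is right}]\le k/q.\tag{3.1}$$

Let $A_i$ be the query $h_j$ at $(\omega_1,\dots,\omega_i,u_{i+1},\dots,u_k)$. Then $A_0=X_u$ and $A_k=h_{j,\omega}$. Under the joint law of these $k+1$ queries, the event in (3.1) forces some $A_{i-1}$ to be wrong and $A_i$ to be right.

Fix $\omega_1,\dots,\omega_{i-1}$. We have $A_i=(1-\omega_i)A'+\omega_iA''$, where $A',A''$ do not depend on $\omega_i$ and one of them is $A_{i-1}$. By consistency, their joint law does not depend on $\omega_i$ either. If either is wrong, the error of $A_i$ is a nonzero affine function of $\omega_i$, which vanishes with probability at most $1/q$. Summing over $i$ proves (3.1).

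Put $\varepsilon_j=\mathbb E_\omega\Pr[h_{j,\omega}\text{ is wrong}]$, so $\varepsilon_{n'}<1/3$. If $h_{j,\omega}$ and the predecessors of gate $j$ are right, then so are $X_j$ and $h_{j+1,\omega}$. By (3.1), $\varepsilon_{j+1}\le\varepsilon_j+2k/q$. The output is always wrong, so (3.1) also gives $1-\varepsilon_N\le k/q$. Therefore $1<1/3+2Nk/q\le5/6$, a contradiction. □

## 4. Complexity analysis

In both reductions from circuits we assume that $n$ is large. We first test whether the constructed polytope is empty; if it is, the circuit is unsatisfiable.

### 4.1. Fixed exponents

**Theorem 3.** *For every fixed rational exponent vector, $c_1(\alpha)=\sigma r/2$.*

*Proof.* By Theorem 1 we need only the lower bound, and we may assume $r\ge1$. Relabel the weights $a_i$, $i\in J$, as $a_0,\dots,a_r$, keeping the index 0 if it belongs to $J$. Put $a_*=\min_ia_i$ and $F(t)=\sum_{i=0}^ra_i\ln t_i$.

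*Construction.* Take $H=\lceil n/(r\beta)\rceil$ and $n'=rH$. Divide the inputs into groups $Q_1,\dots,Q_H$ of size $r$. Let $\mathcal Q$ consist of the $h_{j,\omega}$, let $\mu\in\mathcal Y(\mathcal Q,k+r+5)$, and write $\lambda_h=\mu_{Q_h}$.

Identify $\mathbb F$ as a set with $\{0,\dots,q-1\}$, and let $C_0$ be a common denominator of the $a_i$. For $\xi\in\mathbb F^r$ define the integers

$$\nu_i(\xi)=C_0a_0\xi_i\quad(i\ge1),\qquad\nu_0(\xi)=-C_0\sum_{i\ge1}a_i\xi_i.$$

The map $\nu$ is injective, $|\nu_i|\le C_0q$, and $\sum_ia_i\nu_i=0$. Put $\eta_h=(1024C_0q)^{-h}$. Add variables $x_{h,\xi,i}$ and $t_i^h$, with $t^H=(1,\dots,1)$ and, for $1\le h\le H$,

$$|x_{h,\xi,i}-\lambda_h(\xi)|\le\frac{\eta_h}{256}\lambda_h(\xi),\qquad t_i^h=\sum_\xi x_{h,\xi,i},\qquad t_i^{h-1}=\sum_\xi(1+\eta_h)^{\nu_i(\xi)}x_{h,\xi,i}.$$

This defines a polytope of description length $2^{O(\log^3s)}$ on which every $t^h$ is positive.

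*Satisfiable circuits.* If $(\xi^1,\dots,\xi^H)$ is a satisfying input, take $t_i^h=\prod_{g>h}(1+\eta_g)^{\nu_i(\xi^g)}$ and $x_{h,\xi,i}=\lambda_h(\xi)t_i^h$. The constraints hold because $|\ln t_i^h|\le2C_0q\eta_{h+1}=\eta_h/512$. At this point $F(t^0)=0$.

*Unsatisfiable circuits.* Take any feasible point and fix $h$. Put

$$\zeta=\ln(1+\eta_h)\ge\eta_h/2,\qquad v_i=\zeta\nu_i,\qquad\pi_i(\xi)=x_{h,\xi,i}/t_i^h.$$

Each $\pi_i$ is a probability distribution with $|\pi_i-\lambda_h|\le(\zeta/32)\lambda_h$. Let $M_i=\mathbb E|v_i(\xi)-v_i(\xi')|$ for independent $\xi,\xi'\sim\lambda_h$. Centering $v_i$ gives the first inequality below, and integrality of $\nu_i$ gives the second:

$$\mathbb E_{\pi_i}v_i\ge\mathbb E_{\lambda_h}v_i-\zeta M_i/32,\qquad\operatorname{Var}_{\lambda_h}v_i\ge\zeta M_i/2.$$

Since $|v_i|\le1/1024$, the distribution proportional to $e^{\theta v_i}\pi_i$ dominates $\lambda_h/4$ for $0\le\theta\le1$. Hence the second derivative of $\theta\mapsto\ln\mathbb E_{\pi_i}e^{\theta v_i}$ is at least $\frac14\operatorname{Var}_{\lambda_h}v_i$. Taylor's formula gives

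$$\ln\frac{t_i^{h-1}}{t_i^h}=\ln\mathbb E_{\pi_i}e^{v_i}\ge\mathbb E_{\pi_i}v_i+\frac18\operatorname{Var}_{\lambda_h}v_i\ge\mathbb E_{\lambda_h}v_i+\frac{\zeta M_i}{32}.$$

Multiply by $a_i$ and sum. The first-order terms cancel, and $\sum_iM_i\ge\zeta\,\iota(Q_h)$. Thus

$$F(t^{h-1})-F(t^h)\ge a_*\eta_h^2\,\iota(Q_h)/128.$$

Linear consistency gives $\iota(h_{j+1,\omega})\le\iota(h_{j,\omega})+\iota(X_j)$. Lemma 3 therefore yields $r\sum_h\iota(Q_h)\ge1/3$, and so $F(t^0)\ge a_*\eta_H^2/(384r)$.

*The prescribed exponents.* If $\alpha_0\le0$, use the $t_i^0$ as the factors indexed by $J$, and set the other factors equal to 1. If $\alpha_0>0$, apply the projective change of variables $y\mapsto(y,1)/t_0^0$ to the polytope. Use $t_i^0/t_0^0$ for the factors with positive exponents and $1/t_0^0$ for the others. In both cases we obtain an LMP with exponent vector $\alpha$ and $\ln f=aF(t^0)$.

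Tolerance $\epsilon=aa_*\eta_H^2/(800r)$ now decides satisfiability. Since $\beta\ge\log_2n$,

$$\epsilon^{-r/2}=O\big((1024C_0q)^{rH}\big)\le2^{n+o(n)}s^{O(1)}.$$

An $O^*(\epsilon^{-c})$ algorithm therefore implies $\sigma\le2c/r$. □

### 4.2. A growing number of factors

The preceding construction detects a single undetermined digit by using a very small tolerance. With a fixed tolerance per factor, an unsatisfiable circuit must instead force errors in a positive proportion of the factors. We achieve this by encoding its input. Two lemmas are needed.

**Lemma 4.** *Let $\mathcal A,\mathcal B$ be finite sets. Suppose that $M$ pairs of subsets $(\mathcal A',\mathcal B')$ are given, each with $|\mathcal A'||\mathcal B'|\le\theta|\mathcal B|$, and that $M\theta^{\Lambda+1}<1$ for an integer $\Lambda\ge1$. In time $(M|\mathcal A||\mathcal B|)^{O(\Lambda)}$ one can find a map $\mathcal A\to\mathcal B$ that, for every given pair, sends at most $\Lambda$ elements of $\mathcal A'$ into $\mathcal B'$.*

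*Proof.* For a uniformly random map, the expected number of offending $(\Lambda+1)$-subsets is at most $M\theta^{\Lambda+1}$. Fix the values one at a time without increasing the conditional expectation. □

Fix $m\ge2$ and let $\Delta$ be a prime. In $\mathbb F_\Delta^m$, a *line* will mean an affine line with direction $(1,c,\dots,c^{m-1})$ for some $c\in\mathbb F_\Delta$. There are $\Delta^m$ lines, and each point lies on $\Delta$ of them.

**Lemma 5.** *Let $\Gamma_v$, $v\in\mathbb F_\Delta^m$, be variables with $|\Gamma_v|\le2$, any $\Delta+1$ of which have a joint law, these laws being consistent. Suppose that the average of $\mathbb E\,\Gamma_u\Gamma_v$ over all pairs $u,v$ is $o(1)$ as $\Delta\to\infty$. Then so is its average over pairs on a uniformly random line.*

*Proof.* A step of a random walk chooses a line through the current point and then a point on that line, both uniformly. Let $\operatorname{cor}(j)$ be the mean of $\mathbb E\,\Gamma_u\Gamma_v$ over the endpoints of a $j$-step walk with uniform start.

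Run $\Delta$ independent $j$-step walks from the same uniform point $v$, ending at $u_1,\dots,u_\Delta$. Two of these endpoints are distributed as the ends of a $2j$-step walk. By Cauchy–Schwarz,

$$\operatorname{cor}(j)^2\le4\,\mathbb E\Big(\frac1\Delta\sum_l\Gamma_{u_l}\Big)^2\le4|\operatorname{cor}(2j)|+\frac{16}\Delta.$$

With probability $1-O(1/\Delta)$, the first $m$ directions of a walk are distinct, and so form a Vandermonde basis. Hence $\operatorname{cor}(j)=o(1)$ for $j\ge m$. Descend from a power of two to $j=1$. □

**Theorem 4.** *For all rationals $\kappa>1$ and $D>0$,*

$$\sigma\,(R(D)-1)\le\sigma\,G(D)\le c_2(\kappa,D)\le\sigma\,R(D).$$

*The lower bound holds even when all exponents equal 1. In particular, $c_2(\kappa,D)>0$ if and only if $\sigma>0$ and $D<\ln S(\kappa)$.*

*Proof.* By Lemma 2 and Theorem 2, it remains to prove $\sigma G(D)\le c_2(\kappa,D)$ when $G(D)>0$. Suppose that an algorithm takes time $e^{cp}2^{O((\log|I|)^C)}$, with $C\ge1$, when all exponents are 1.

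**Step 1. Constants.** Choose $P\in\mathcal P$, small rationals $\eta,\gamma>0$, and a large integer $K$. Put $D'=D+3\eta$ and $D_i=D'/(1-i/K)$.

Fix a positive rational multiple of $\ln2$ that is smaller than $\gamma$. For $2\le i<K$, obtain $\rho_i$ by rounding $\max\{R_P(D_i)-2\gamma,0\}$ down to a multiple of it. Set $\rho_K=0$. The $\rho_i$ are nonincreasing, and comparison with a Riemann sum gives

$$\bar\rho:=\sum_{i=2}^{K-1}\frac{i-1}K(\rho_i-\rho_{i+1})=\frac1K\sum_{i=2}^{K-1}\rho_i\ge\int_0^1R_P(D'/u)\,du-3\gamma-\frac{2H(P)}K.$$

By Lemma 2(i), we can make $\bar\rho$ positive and arbitrarily close to $G(D)$. Call $i$ a *level* if $\rho_i>\rho_{i+1}$.

Choose a finite set $\mathcal Z\subset[1,\kappa]$ and a rational table $\tilde d\ge d$ on $\operatorname{supp}P\times\mathcal Z$ with the following property. Every $z\in[1,\kappa]$ has a rounding $\hat z\in\mathcal Z$ such that $\tilde d(t,\hat z)\le d(t,z)+\eta$ for all $t\in\operatorname{supp}P$. Finally, fix an integer $m\ge9C$. All these choices stay fixed as $n\to\infty$.

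**Step 2. The outer code.** Let $A$ be the largest power of two with $A^{m+2}\le n$. If $\log_2s>A$, exhaustive search is already quasi-polynomial in $s$. So assume $\log_2s\le A$. Choose a prime $\Delta$ with

$$(1+\gamma/m)A\le\Delta\le(1+2\gamma/m)A.$$

Put $w=\lceil n/(\beta A^m)\rceil$ and $n'=wA^m$. Regard the input as an element of $\mathbb F^w\otimes(\mathbb F^A)^{\otimes m}$, with the first index most significant.

Let $\varphi_1,\dots,\varphi_\Delta$ evaluate a polynomial of degree less than $A$ at distinct points of $\mathbb F$. For $y\in\{1,\dots,\Delta\}^m$, the map $\mathrm{id}\otimes\varphi_{y_1}\otimes\dots\otimes\varphi_{y_m}$ is a tuple $W_y$ of $w$ queries. Identify the indices $y$ with the lines of $\mathbb F_\Delta^m$. Each line thus carries $\beta w=\Theta(\Delta^2)$ bits.

Since $A$ is a power of two, each $h_{n',\omega}$ factors as $g_0\otimes\dots\otimes g_m$. Let $\mathcal Q$ contain all $h_{j,\omega}$, all components of the $W_y$, and, for every $\omega$, the intermediate queries

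$$g_0\otimes\dots\otimes g_j\otimes\varphi_{y_{j+1}}\otimes\dots\otimes\varphi_{y_m},\qquad0\le j\le m.\tag{4.1}$$

**Step 3. The inner codes.** For a block length $b$, put $b_i=\lfloor(\rho_i-\rho_{i+1})b/(\Delta\ln2)\rfloor$. A *message of level $i$* has $\lfloor(i-1)\Delta b_i/K\rfloor$ bits. The message lengths sum to $\bar\rho b/\ln2-O(\Delta)$. Choose the least $b$ for which this sum is at least $\beta w$ and $bP$ is integral. Then

$$b=\beta w\ln2/\bar\rho+O(\Delta)=\Theta(\Delta^2).$$

Pad the bits of $W_y$ with zeros and split them into one message $M_{y,i}$ per level. Encode $M_{y,i}$ as $\Delta$ *pieces* of $b_i$ bits, one for each point of the line $y$. The pieces received by a point $v$, over all levels and all lines through $v$, form its *symbol* $B_v$. There are at most $e^{\rho_2b}$ symbols. A map $\Phi$ turns each symbol into a word in $[1,\kappa]^b$ with empirical distribution $P$.

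Call two symbols *$i$-close* if their pieces of levels below $i$ agree on all but at most $\gamma\Delta/(2\rho_2)$ lines. We choose the encodings so that, for constants $\Lambda,\Lambda'$ and every level $i$, the following hold.

- **(a)** For each symbol $B^\circ$ and each $z\in\mathcal Z^b$, at most $\Lambda$ symbols $B$ are $i$-close to $B^\circ$ and satisfy $\sum_l\tilde d(\Phi(B)_l,z_l)\le bD_i$.
- **(b)** Given at most $\Lambda$ pieces at each position, at most $\Lambda'$ messages match a given piece in at least $(i-\frac12)\Delta/K$ positions.
- **(c)** The encodings of distinct messages agree in fewer than $(i-\frac12)\Delta/K$ positions.

For (a), consider the set $\mathcal B'$ of words of type $P$ that satisfy the distortion inequality. If it is nonempty, choose a uniform word $T\in\mathcal B'$ and an independent uniform position $l$. Then $T_l\sim P$ and $\mathbb E\,d(T_l,z_l)\le D_i$, so

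$$\ln|\mathcal B'|\le bH(T_l\mid l)\le bH(T_l\mid z_l)\le b\big(H(P)-R_P(D_i)\big).$$

There are $e^{bH(P)-o(b)}$ words of type $P$, and at most $2^\Delta e^{(\rho_i+\gamma/2)b}$ symbols are $i$-close to $B^\circ$. Also $\rho_i\le R_P(D_i)-2\gamma$. Lemma 4 therefore applies with $\theta=e^{-\gamma b}$, $M=e^{O(b)}$ and a constant $\Lambda$.

For (b), start with $\Delta$ times as many messages as needed. There are at most $2^{\Lambda\Delta b_i}$ choices of lists to consider. For each, the expected number of matching messages under a random encoding is at most

$$\Delta(2\Lambda)^\Delta2^{-\Delta b_i/(2K)}\le2^{-\Delta b_i/(3K)}.$$

Lemma 4 gives (b) with $\Lambda'=3K\Lambda$. By (b) with singleton lists, each word violates (c) with fewer than $\Lambda'$ others. Greedy selection keeps a fraction at least $1/\Lambda'\ge1/\Delta$ of the words, which gives (c).

**Step 4. The LMP instance.** Take $\mathcal Y=\mathcal Y(\mathcal Q,\Delta^7)$. Each symbol depends on $O(\Delta^3)$ queries, so

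$$\ell_{v,l}(\mu)=\mathbb E_\mu\Phi(B_v)_l\in[1,\kappa]$$

is linear in $\mu$. Let $f$ be the product of these factors. Their number is

$$p=\Delta^mb\le(e^{2\gamma}+o(1))\,n\ln2/\bar\rho.\tag{4.2}$$

The construction takes time $2^{O(\Delta^9)}$.

Put $f_0=\mathbb E_P\ln T$. A satisfying input gives $\ln f=pf_0$. We show that, conversely, a feasible point with $\ln f\le p(f_0+D+\eta)$ forces $\mathcal C$ to be satisfiable.

Given such a point, let $z_{v,l}$ be the rounding of $\ell_{v,l}$, and put $\delta_v(B)=b^{-1}\sum_l\tilde d(\Phi(B)_l,z_{v,l})$. Every word $\Phi(B)$ has type $P$, so

$$\ln f-pf_0=\sum_{v,l}\mathbb E\,d(\Phi(B_v)_l,\ell_{v,l}).$$

Thus the average of $\mathbb E\,\delta_v(B_v)$ over $v$ is at most $D+2\eta$. The functions $\delta_v$ are fixed from now on.

**Step 5. Conditioning.** Let $u,v_1,v_2,\dots$ be independent uniform points. By the chain rule,

$$\sum_{j<\Delta^3}\mathbb E\,I(B_u;B_{v_{j+1}}\mid B_{v_1},\dots,B_{v_j})\le\rho_2b=O(\Delta^2).$$

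Only $O(\Delta^6)$ queries are involved, so these joint laws exist. Choose $j$ whose term is $O(1/\Delta)$. Sample $v_1,\dots,v_j$ and their symbols, and condition $\mu$ on those symbols.

By Markov's inequality, the average distortion is then at most $D'$ with probability at least $\eta/D'$. The average pairwise information is at most $\Delta^{-1/2}$ with probability $1-o(1)$. We thus obtain a point of $\mathcal Y(\mathcal Q,\Delta^7-O(\Delta^6))$ for which

$$\operatorname*{avg}_v\mathbb E\,\delta_v(B_v)\le D',\qquad\operatorname*{avg}_{u,v}I(B_u;B_v)=o(1).\tag{4.3}$$

All further probabilities refer to this point.

**Step 6. Recovering the messages.** We prove by induction on the levels that there are fixed messages $M^\circ_{y,i}$ with

$$\operatorname*{avg}_y\Pr[M_{y,i}\ne M^\circ_{y,i}]=o(1).\tag{4.4}$$

Assume this below level $i$. The fixed messages of those levels define a reference symbol $B_v^\circ$ at each point, with the other pieces arbitrary. On average over $v$, the symbol $B_v$ is $i$-close to $B_v^\circ$ with probability $1-o(1)$.

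List the symbols $B$ that are $i$-close to $B_v^\circ$ and have $\delta_v(B)\le D_i$. By (a) there are at most $\Lambda$. Let $\chi_v$ be the position of $B_v$ in this list, or 0 if it is absent. By (4.3) and Markov's inequality,

$$\operatorname*{avg}_v\Pr[\chi_v\ne0]\ge i/K-o(1).$$

We apply Lemma 5 twice. First, take $\Gamma_v$ to be the constant $\Pr[\chi_v\ne0]$ minus its average over $v$. It follows that the preceding bound also holds for the average along a line, on all but an $o(1)$ fraction of lines.

Second, using an independent copy $\chi'$ of each local law, put

$$\Gamma_v=\sum_{j=0}^\Lambda\big(\mathbf 1_{\chi_v=j}-\Pr[\chi_v=j]\big)\big(\mathbf 1_{\chi'_v=j}-\Pr[\chi_v=j]\big).$$

Then $|\Gamma_v|\le2$, and Pinsker's inequality gives

$$\mathbb E\,\Gamma_u\Gamma_v=\sum_{j,j'}\operatorname{Cov}(\mathbf 1_{\chi_u=j},\mathbf 1_{\chi_v=j'})^2\le2I(B_u;B_v).$$

By Lemma 5, the average of this nonnegative quantity over $u,v\in y$ is $o(1)$ on all but an $o(1)$ fraction of lines $y$. Since $\Lambda$ is constant, on these lines every average $\operatorname{avg}_{v\in y}\phi_v(\chi_v)$ with $\{0,1\}$-valued $\phi_v$ has variance $o(1)$, uniformly in the $\phi_v$.

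Fix a line $y$ with both properties. Let $V$ be the fraction of its points with $\chi_v\ne0$. For a message $M$, let $V_M$ be the fraction of its points at which $\chi_v\ne0$ and the listed symbol's piece for $(y,i)$ differs from the corresponding piece of $M$. Both $V$ and $V_M$ have variance $o(1)$, and $V_M=0$ whenever $M_{y,i}=M$.

With probability $1-o(1)$ we have $V\ge(i-\frac12)/K$. By (b), $M_{y,i}$ then belongs to a fixed set of at most $\Lambda'$ messages. By Chebyshev's inequality, each message with $\mathbb EV_M>1/(8K)$ has probability $o(1)$. Two messages with $\mathbb EV_M\le1/(8K)$ agree on a fraction at least

$$\mathbb EV-\frac1{4K}\ge\frac{i-\frac12}K$$

of the positions, so they coincide by (c). Hence a single message has probability $1-o(1)$. This proves (4.4).

**Step 7. Conclusion.** The messages determine $W_y$, so $\operatorname{avg}_y\iota(W_y)=o(1)$. Fix $\omega$, and let $\iota_j$ be the average of $\iota$ over the queries (4.1) at stage $j$. Then $\iota_0\le\operatorname{avg}_y\iota(W_y)$.

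As $y_j$ varies, the answers at stage $j-1$ form a Reed–Solomon codeword, which determines the answer at stage $j$. Distinct codewords differ in more than a fraction $1-A/\Delta\ge\gamma/(m+\gamma)$ of their positions. Therefore $\iota_j\le(1+m/\gamma)\iota_{j-1}$. It follows that $\iota(h_{n',\omega})=\iota_m=o(1)$, uniformly in $\omega$. By Lemma 3, $\mathcal C$ is satisfiable.

A $Dp$-optimal point consequently decides satisfiability. Since $(\log|I|)^C=O(\Delta^{9C})=o(n)$, inequality (4.2) gives $\sigma\le ce^{2\gamma}/\bar\rho$. Letting $\gamma\to0$ and $\bar\rho\to G(D)$ completes the proof. □

### 4.3. The polynomial-time threshold

A *projection game* is a bipartite graph with a map from left labels to right labels on each edge. A labeling satisfies an edge if that map sends the left label to the right label. We use the following consequence of the PCP and parallel repetition theorems [25, 26]. For every $\delta>0$ there is a constant label set for which it is NP-hard to distinguish satisfiable left-regular games from those in which at most a fraction $\delta$ of the edges can be satisfied.

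**Theorem 5.** *For the instances defining $c_2(\kappa,D)$, tolerance $Dp_+$ is attainable in polynomial time if $D>\ln S(\kappa)$. It is NP-hard to attain if $D<\ln S(\kappa)$, even when all exponents equal 1.*

*Proof.* Scale the factors with positive exponents into $[1,\kappa]$ and replace their logarithms by the secant. This gives a convex subproblem with error at most $p_+\ln S(\kappa)$, proving the first claim.

For the second, choose $P\in\mathcal P$ on $\{1,\kappa\}$ with $\ln\mathbb ET-\mathbb E\ln T>D$. Given a game, let $\mathcal Y$ consist of label distributions $\mu_v$ such that every edge map sends the left distribution to the right one. If $\mathcal Y$ is empty, the game is not satisfiable.

For each left vertex $v$ and each word $(t_j)$ over $\{1,\kappa\}$ indexed by the labels, include the factor $\sum_j\mu_v(j)t_j$. Give it multiplicity proportional to the probability of the word under the product law of $P$. The instance has polynomial size. A satisfying labeling gives $p^{-1}\ln f=\mathbb E\ln T$.

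At any feasible point, give each left vertex its most likely label and sample the right labels from their distributions. The expected fraction of satisfied edges is at least $\operatorname{avg}_v\max_j\mu_v(j)$. For a negative instance this average is therefore at most $\delta$.

Over a random word, the factor at $v$ has mean $\mathbb ET$ and variance at most $\kappa^2\max_j\mu_v(j)$. Since $(\ln t)''\ge-1$ on $[1,\kappa]$, a negative instance has

$$p^{-1}\ln f\ge\ln\mathbb ET-\kappa^2\delta/2$$

throughout $\mathcal Y$. For small $\delta$ this exceeds $\mathbb E\ln T+D$. □

## 5. Examples

Table 1 evaluates the bounds for several exponent vectors. The first four come from test problems in [1]. The entries describe the worst case over all instances with those exponents.

**Table 1.** Exponents of $1/\epsilon$.

| Exponent vector | Bound in [1] | Bound in [2] | Enumeration in Theorem 1 | Optimal |
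|---|---|---|---|---|
| $(1,1,-1,-1)$ | 4 | 2 | 1/2 | $\sigma/2$ |
| $(1,1)$ | 2 | 2 | 1/2 | $\sigma/2$ |
| $(2.5,1.1,1.9)$ | 3 | 3 | 1 | $\sigma$ |
| $(1,0.5,1,0.5,1)$ | 5 | 5 | 2 | $2\sigma$ |
| $(1,-2)$ | 2 | 1 | 1/2 | $\sigma/2$ |
| $(2,-1)$ | 2 | 1 | 0 | 0 |

For instance, minimizing a product of two affine functions in time $\epsilon^{-0.49}|I|^{O(1)}$ would give $\sigma\le0.98$.

Suppose $\sigma=1$ and all exponents equal 1. For fixed $\kappa$ and sufficiently small fixed $D=\epsilon/p$, Lemma 2(iii) and Theorem 4 place the optimal base of the exponential in $p$ between

$$0.103\,\frac{\ln\kappa}{\sqrt D}\qquad\text{and}\qquad0.172\,\frac{\ln\kappa}{\sqrt D}.$$

For $\kappa=10$ and unit exponents, the root relaxation approximates the geometric mean of the factors within $S(10)\approx1.857$. Every smaller constant ratio is NP-hard to guarantee.

## 6. Conclusions

Up to quasi-polynomial factors, the worst-case cost of LMP is governed by the cost of circuit satisfiability and by the number of tangent approximations needed to cover the outer space. For a fixed exponent vector this determines the accuracy exponent exactly. Improving on $r/2$ for any one vector with $r\ge1$ is equivalent to $\sigma<1$, and would improve it for all of them. For a growing number of factors with bounded ranges and positive exponents at most 1, the optimal exponential base is determined within a factor $e$. As the tolerance per factor tends to zero, it is determined within a factor $\sqrt e+o(1)$.

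We do not determine $\sigma$, and the gap between $G$ and $R$ remains open. The hard polytopes have very large descriptions, so the lower bounds do not restrict what branch-and-bound can achieve on random or structured instances.
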